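\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,comma]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}\allowdisplaybreaks

\begin{center}
{\Large\bf Worst-case accuracy of infinite Viterbi alignments\\[3pt]
in two state hidden Markov models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\large\bf Abstract}

\smallskip
\noindent The hidden states of a hidden Markov model (HMM) are usually estimated by the most probable path, or Viterbi alignment. When there are two states, the infinite Viterbi alignment is known to visit the more probable state infinitely often, whatever the two distinct emission distributions. We ask how often it must do so, and how often it must be right. Let $\Gamma$ be the log odds ratio of the transition matrix and $\pi_a\ge\pi_b$ the stationary probabilities. For $\Gamma\ge1$, the least possible frequency of $a$ in the alignment is $(1+\kappa\Gamma)e^{-\kappa\Gamma}$ up to absolute constant factors, where $\kappa=(1-\sqrt{1-\pi_b/\pi_a})/2$. For $\Gamma\le0$ the alignment is right at least half of the time. For large $\Gamma$ it can be wrong almost all of the time, although the model is correctly specified: its least possible accuracy is $4(\log\Gamma+\log\log\Gamma+1-\log4+o(1))/\Gamma$.

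\bigskip
\noindent{\large\bf Keywords}

\smallskip
\noindent Hidden Markov models, Viterbi alignment, asymptotic risk, reflected random walk, Z-channel

\section{Introduction}
Let $Y$ be a stationary Markov chain on $S=\{a,b\}$ with positive transition probabilities $\mathbb P=(p_{lm})$ and stationary distribution $\pi$. The states are labeled so that $\pi_a\ge\pi_b$. Given $Y$, the observations $X_t$ are independent, and $X_t$ has the {\it emission} distribution $P_{Y_t}$. Apart from $P_a\ne P_b$, the emission distributions are arbitrary. The {\it Viterbi alignment} $v(x_{1:n})$ is a path of maximal posterior probability given $X_{1:n}=x_{1:n}$. It is always computed with the true parameters.

The study of $v(X_{1:n})$ as $n\to\infty$ began with \citet{CR} and \citet{Cal}. \citet{LK07} proved that every two state HMM has a limiting, {\it infinite} alignment, and more general models were treated in \citep{LK10,LS}. \citet{KL12} showed, under the conditions of \citep{LK10}, that the proportion of correctly classified states converges to a constant. Little is known about its value. It has been computed for binary channels in the regimes where the alignment is constant or copies the observations \citep{APFF}, and simulated for the binary symmetric model \citep{AG09}. The one lower bound we know that holds for all emission distributions is due to \citet{KL13}. For two states with $p_{ba}\le1/2$ it is
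\begin{equation}\label{KL}
p_{ab}^4/(p_{ab}^4+p_{aa}^2p_{bb}^2).
\end{equation}

Our starting point is a detail of Theorem 4.1 in \citep{LK07}. That theorem names, from $\mathbb P$ alone, a state to which the alignment is forced to return. The rule differs from case to case, but the state it names is always $a$. This is peculiar to two states. With three states and weak observations, the alignment can settle in a state that the chain seldom enters but is slow to leave. Accordingly, \citet{LK14} note that the Viterbi alignment can be less accurate than a decoder that ignores the data, but regard the binary state space as too small for it to differ much from the most accurate decoder. This raises the following question. {\em Whatever the emission distributions, must the alignment spend a definite fraction of the time in state $a$, and must it be right at least as often as a tossed coin?}

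The answer depends on the sign of $p_{aa}-p_{ba}$, which also separates the three cases of \citep{LK07}. If $p_{aa}\le p_{ba}$, the alignment never loses to the coin. If $p_{aa}>p_{ba}$, it does spend a definite fraction of the time in $a$, and we find the least such fraction up to an absolute constant factor. This fraction can be far below $\pi_a$. As a result, {\em the Viterbi alignment of a correctly specified two state HMM can misclassify a proportion of the states arbitrarily close to one}. We determine the exact rate at which this becomes possible as the chain grows more persistent. The results are collected in Theorem~\ref{main}.

\section{Preliminaries}\label{sec:prelim}
Let $f_a,f_b$ be densities of $P_a,P_b$ with respect to a common measure. We extend $(Y_t,X_t)$ to a stationary process on $\mathbb Z$, which is ergodic and reversible, and write $\P_l$, $\E_l$ for probability and expectation given $Y_0=l$. We identify $a$ with $+1$ and $b$ with $-1$. Put $\alpha=p_{ab}$ and $\beta=p_{ba}$, so that $\alpha\le\beta$, and
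$$\Gamma=\log\frac{p_{aa}p_{bb}}{p_{ab}p_{ba}},\qquad
\Delta=\log\frac{p_{aa}}{p_{bb}}\ge0,\qquad
\xi_t=\Delta+\log\frac{f_a(X_t)}{f_b(X_t)}\in[-\infty,\infty].$$
We abbreviate $\xi_0$ to $\xi$.

The Viterbi algorithm computes the {\it scores} $\delta_1(l)=\pi_lf_l(x_1)$ and
$$\delta_{t+1}(m)=\max_{l\in S}\delta_t(l)p_{lm}f_m(x_{t+1}).$$
It then backtracks: if $V_{t+1}=m$, then $V_t$ is a maximizing $l$. Let
$$A_t=\log\frac{\delta_t(a)}{\delta_t(b)}+\frac12\log\frac{p_{aa}p_{ab}}{p_{ba}p_{bb}},
\quad\text{so that}\quad
\log\frac{\delta_t(a)p_{am}}{\delta_t(b)p_{bm}}=A_t+\frac{m\Gamma}2 .$$
Let $\phi(u)$ be the point of $[-|\Gamma|/2,|\Gamma|/2]$ nearest to $u$, and let $\sigma=1$ if $\Gamma>0$ and $\sigma=-1$ otherwise. Since $(u+\Gamma/2)^+-(u-\Gamma/2)^+=\sigma\phi(u)+\Gamma/2$, the algorithm becomes
\begin{equation}\label{rec}
A_t=\xi_t+\sigma\phi(A_{t-1}),\qquad V_t=\sgn\Big(A_t+\frac\Gamma2V_{t+1}\Big).
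\end{equation}
Ties are broken in favor of a fixed state. That is, $\sgn0$ is a fixed element of $S$, and it does not matter which. Recursions of this form are familiar from the random field Ising chain and have been applied to symmetric HMMs in \citep{SBV,AG09}.

In the terminology of \citep{LK07}, $x_t$ is a {\it strong $a$-node} if $A_t>|\Gamma|/2$, and a block of observations that forces a node is a {\it barrier}. The next Lemma is in essence the main result of that paper. We recall its barriers in order to obtain the form we need.

\begin{lemma}\label{exist}
Almost surely, \eqref{rec} has a unique solution $(A_t,V_t)_{t\in\mathbb Z}$. It is the limit of the solutions on $[-n,n]$ with arbitrary boundary values $A_{-n}$, $V_n$. Moreover, almost surely,
\begin{align*}
\frac1n\#\{t\le n: v(X_{1:n})_t=a\}&\to F:=\P(V_0=a),\\
\frac1n\#\{t\le n: v(X_{1:n})_t=Y_t\}&\to C:=\P(V_0=Y_0).
\end{align*}
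\end{lemma}
\begin{proof}
As $P_a\ne P_b$, there is $\epsilon>0$ such that $\{\xi>\Delta+\epsilon\}$ and $\{\xi<\Delta\}$ have positive probability. If $\sigma=1$, then $\xi_t>\Delta+\epsilon$ gives $A_t\ge\epsilon+\phi(A_{t-1})$. If $\sigma=-1$, then $\xi_{t-1}<\Delta$ gives $\phi(A_{t-1})\le\Delta-\phi(A_{t-2})$, and if also $\xi_t>\Delta+\epsilon$, then $A_t\ge\epsilon+\phi(A_{t-2})$. Take a block that repeats the relevant pattern more than $|\Gamma|/\epsilon$ times. At its last time $t$, every solution has $A_t>|\Gamma|/2$, hence $\phi(A_t)=|\Gamma|/2$ and $V_t=a$.

By ergodicity, such blocks occur with positive frequency in both directions of time. Between the ends of two of them, \eqref{rec} is solved uniquely. This proves the first two claims, and shows that $v(X_{1:n})$ and $V_{1:n}$ differ at $o(n)$ places. The ergodic theorem gives the limits.
\end{proof}

We call $C$ the {\it accuracy} of the alignment. For a given $\mathbb P$, let $F_*(\mathbb P)$ and $C_*(\mathbb P)$ be the infima of $F$ and $C$ over all pairs $P_a\ne P_b$. Let $C_{\min}(\Gamma)$ be the infimum of $C_*(\mathbb P)$ over all $\mathbb P$ with log odds ratio $\Gamma$. The following model will turn out to be asymptotically the worst. Models with such an unambiguous symbol were used by \citet{AG11} to study Viterbi training.

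\begin{example}[Z-channel]\label{Z}
Let $\Gamma>0$ and let the observations be $0$ or $1$, with $f_a(1)=0$ and $f_b(1)=r\in(0,1)$. Put $q=p_{bb}(1-r)$. Then $\xi_t=-\infty$ if $X_t=1$, and $\xi_t=d_0:=\log(p_{aa}/q)>0$ if $X_t=0$. By \eqref{rec}, every $1$ is labeled $b$. A maximal run of $N$ zeros is labeled $b$ if $Nd_0<\Gamma$, and $a$ if $Nd_0>\Gamma$.

Now let $\alpha$, $\beta$ and $r$ tend to zero in fixed proportions. The value of $Nd_0$ for the run covering a given time stays bounded in probability, while $\Gamma\to\infty$. The alignment therefore stays in the rarer state $b$ almost all of the time.
\end{example}

\section{Main results}
\subsection{The three cases}
As in \citep{LK07}, we distinguish
\begin{enumerate}
\item $p_{aa}>p_{ba}$, that is, $\alpha+\beta<1$, or $\Gamma>0$;
\item $p_{aa}<p_{ba}$, that is, $\alpha+\beta>1$, or $\Gamma<0$;
\item $p_{aa}=p_{ba}$, that is, $\alpha+\beta=1$, or $\Gamma=0$.
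\end{enumerate}
All three share a monotonicity property. Call a function of $(\xi_k)$ {\it $t$-increasing} if it is nondecreasing in $\sigma^{k-t}\xi_k$ for every $k$. Let $s_l=\P_l(V_0=l)$ be the probability that state $l$ is recognized.

\begin{lemma}\label{mono}
The variables $A_t$ and $V_t$ are $t$-increasing. There is a coupling of $(\xi_k)$ under $\P_a$ with a copy $(\xi'_k)$ under $\P_b$ such that $\sigma^k\xi_k\ge\sigma^k\xi'_k$ for all $k$. Consequently $s_a+s_b\ge1$, and
\begin{equation}\label{sandwich}
\tfrac12s_a\le F\le s_a,\qquad \pi_b+(\pi_a-\pi_b)s_a\le C\le\pi_b+\pi_as_a.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{rec} by induction on $[-n,n]$ with fixed boundary values, and passes to the limit.

The chain $\sigma^kY_k$ has stochastically monotone transitions in both directions of time. So the hidden chains can be coupled with $\sigma^kY_k\ge\sigma^kY'_k$. Also, $\xi$ is stochastically larger under $P_a$ than under $P_b$, because $f_a\ge f_b$ on $\{\xi>u\}$ if $u\ge\Delta$, and $f_a\le f_b$ on $\{\xi\le u\}$ if $u\le\Delta$. This gives the coupling.

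Hence $1-s_b=\P_b(V_0=a)\le s_a$. It remains to use $F=\pi_as_a+\pi_b(1-s_b)$ and $C=\pi_as_a+\pi_bs_b$.
\end{proof}

\subsection{Case 1}
Throughout this subsection $\Gamma>0$. Put
$$\rho=\frac{\pi_b}{\pi_a}=\frac\alpha\beta,\qquad\tau=\sqrt{1-\rho},\qquad\kappa=\frac{1-\tau}2 .$$
Let $g(x)=(1+x)e^{-x}$ for $x\ge0$ and $g(x)=1$ for $x<0$. This is the tail function of the sum of two independent standard exponential variables. From $\rho=4\kappa(1-\kappa)$ and $\alpha^2\le\alpha\beta\le e^{-\Gamma}$ we have
\begin{equation}\label{basic}
\rho/4\le\kappa\le\rho/2,\qquad \alpha\le e^{-\Gamma/2},\qquad\text{and also}\quad\alpha<1/2 .
\end{equation}
By \eqref{sandwich}, it is enough to study $s_a$. We begin by tuning Example~\ref{Z}.

\begin{lemma}\label{upper}
For every $\mathbb P$ in case 1 there is a Z-channel with
$$s_a\le(1+\sqrt\rho)^2e^{\alpha(1+2\Gamma)}g(\kappa\Gamma)\le30\,g(\kappa\Gamma).$$
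\end{lemma}
\begin{proof}
The second inequality holds since $e^{-\Gamma/2}(1+2\Gamma)<2$ and $4e^2<30$. If $\beta>1/4$, then $\kappa\le2\alpha$ and the middle expression exceeds one. So let $\beta\le1/4$.

Write $\eta=p_{aa}-q$. If $\tau>0$, choose $r$ so that $\eta=2\beta\tau$. This is possible because $p_{aa}-p_{bb}=\beta\tau^2<2\beta\tau<p_{aa}$. If $\tau=0$, take $r=\alpha^2$, so that $\eta<\alpha^2$. In both cases
$$1-r\ge q\ge1-3\beta\ge1/4,\qquad\kappa\eta<\alpha,\qquad d_0\le\eta/q .$$

The probability $G_n=\P_a(X_1=\dots=X_n=0)$ is the first row sum of the $n$th power of
$$\begin{pmatrix}p_{aa}&\alpha(1-r)\\ \beta&q\end{pmatrix}.$$
This matrix has eigenvalues $z_1>z_2>0$ with $z_1-z_2\ge2\sqrt{\alpha\beta(1-r)}\ge\sqrt{\alpha\beta}$. Its larger row sum is $G_1$, so $p_{aa}\le z_1\le G_1\le1$. Thus
$$G_n=Kz_1^n-(K-1)z_2^n\le Kz_1^n,\qquad 0\le K-1=\frac{G_1-z_1}{z_1-z_2}\le\sqrt\rho .$$
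At the point $1-\kappa\eta$, which exceeds $p_{aa}$ and $q$, the characteristic polynomial equals
$$(\alpha-\kappa\eta)(\alpha+(1-\kappa)\eta)-\alpha\beta(1-r).$$
This is $\alpha\beta r$ if $\tau>0$, and $\alpha^4-\eta^2/4$ if $\tau=0$. Both are positive, so $z_1<1-\kappa\eta\le e^{-\kappa\eta}$.

Let $N_-$ and $N_+$ be the numbers of consecutive zeros just before and just after time $0$. Under $\P_a$ they are independent, and $\P_a(\kappa\eta N_\pm\ge u)\le Ke^{-u}$. By Example~\ref{Z}, $V_0=a$ requires $(N_-+N_++1)d_0\ge\Gamma$. As $\kappa\beta\le\alpha/2$, this implies
$$\kappa\eta(N_-+N_+)\ge\kappa q\Gamma-\kappa\eta\ge\kappa\Gamma-\alpha(1+2\Gamma).$$
Hence $s_a\le g(\kappa\Gamma-y)$ with $y=2\log K+\alpha(1+2\Gamma)$. Finally, $g(x-y)\le e^yg(x)$, because $e^xg(x)$ is nondecreasing.
\end{proof}

For instance, let $p_{ab}=3\cdot10^{-6}$ and $p_{ba}=4\cdot10^{-6}$. Then $\kappa=1/4$ and $\Gamma\approx25.15$, and the Lemma gives $s_a<0.048$ with $r\approx3\cdot10^{-6}$. The chain spends $4/7$ of the time in $a$, the alignment less than $5\%$, and the accuracy is below $0.46$.

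The unequal supports are not essential. If $f_a(1)$ is positive but small enough, every $1$ still gives $A_t<-\Gamma/2$, and $V_0=a$ still requires time $0$ to lie in a run of at least $\Gamma/d_0$ zeros. The probability of this is continuous in $f_a(1)$.

We now show that no emission distributions do much worse. For $0<w\le\Gamma$, say that a walk started at $w$ {\it exits upward} if it exceeds $\Gamma$ before it takes a value $\le0$. This event is increasing in the steps of the walk. Let $\psi(w)$ be its $\P_a$-probability when the steps are $\xi_1,\xi_2,\dots$, and put $\psi(0)=0$. The second inequality below is an instance of the duality between reflection and absorption \citep{Sieg}.

\begin{lemma}\label{dual}
Let $U=\phi(A_{-1})+\Gamma/2\in[0,\Gamma]$. Then
$$s_a\ge\E_a\psi(U),\qquad\P_a(U>u)\ge\psi(\Gamma-u)\quad(0\le u<\Gamma).$$
\end{lemma}
\begin{proof}
Suppose that the walk from $U>0$ with steps $\xi_0,\xi_1,\dots$ exits upward at the step $\xi_n$. By \eqref{rec}, $A_k+\Gamma/2=U+\xi_0+\dots+\xi_k>0$ for $0\le k\le n$, and $A_n>\Gamma/2$. Hence $V_n=V_{n-1}=\dots=V_0=a$. Let $\psi_l(w)$ be the $\P_l$-probability of an upward exit from $w$ with these steps. By Lemma~\ref{mono}, $\psi=p_{aa}\psi_a+p_{ab}\psi_b\le\psi_a$. Under $\P_a$, $U$ is independent of $(\xi_k)_{k\ge0}$. This proves the first inequality.

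Next, $U_t=\phi(A_t)+\Gamma/2$ satisfies $U_t\ge0$ and $U_t\ge\min\{\Gamma,U_{t-1}+\xi_t\}$. Suppose that $w_k=\Gamma-u+\xi_{-1}+\dots+\xi_{-k}$ exits upward at $k=n$. The inequality $U_{-k-1}>\Gamma-w_k$ holds for $k=n$. It passes from $k$ to $k-1$ because $w_{k-1}>0$. At $k=0$ it reads $U>u$. Reversibility completes the proof.
\end{proof}

We shall bound $\psi$ with an exponential submartingale, as is usual for Markov modulated walks \citep[Ch.~XI]{Asm}. The difficulty is that one exponent must serve all emission distributions, and that the overshoot must be bounded uniformly as well. Put $\zeta_t=\min\{\xi_t,7\}$ and $\zeta=\zeta_0$. For $0<\gamma\le1/2$ let
$$m_l(\gamma)=\E_le^{\gamma\zeta},\qquad d(\gamma)=\gamma^{-1}\log m_a(\gamma).$$
The number $d(\gamma)$ is finite, since $\xi>-\infty$ almost surely under $\P_a$. The next inequality is an equality for the Z-channel, which explains the role of that model.

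\begin{lemma}\label{jensen}
If $d(\gamma)\le7-\log4$, then $m_b(\gamma)\ge\exp\{\Delta-(1-\gamma)d(\gamma)\}$.
\end{lemma}
\begin{proof}
Write $d=d(\gamma)$ and $W=e^{\gamma(\zeta-d)}$, so that $\E_aW=1$. We claim that
$$e^{-(1-\gamma)(\xi-d)}\,1_{\{\xi\le7\}}\ge1-\frac{1-\gamma}\gamma(W-1).$$
If $\xi\le7$, the left side is the convex function $W^{-(1-\gamma)/\gamma}$ and the right side is its tangent at $W=1$. If $\xi>7$, then $W\ge4^\gamma\ge1/(1-\gamma)$, and the right side is not positive. This proves the claim. Since $f_b=e^{\Delta-\xi}f_a$ where $f_a>0$, taking expectations gives
\[m_b(\gamma)\ge e^\Delta\,\E_a\big[e^{-(1-\gamma)\xi};\,\xi\le7\big]\ge e^{\Delta-(1-\gamma)d}.\qedhere\]
\end{proof}

\begin{lemma}\label{ruin}
For all emission distributions and all $0\le w\le\Gamma$,
$$\psi(w)\ge\psi_0(w):=\frac{e^{\kappa w}-1}{e^{\kappa(\Gamma+7)}-1}.$$
\end{lemma}
\begin{proof}
Write $m_l=m_l(\kappa)$, $d=d(\kappa)$ and $p=p_{aa}$. We first find $h\in[0,1]$ with
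\begin{equation}\label{sub}
pm_a+\alpha m_bh\ge1,\qquad\beta m_a+p_{bb}m_bh\ge h.
\end{equation}
If $pm_a\ge1$, take $h=0$. If $\beta m_a+p_{bb}m_b\ge1$, take $h=1$; the first inequality then follows from $m_a\ge m_b$ and $p>\beta$.

Otherwise take $h=\beta m_a/(1-p_{bb}m_b)<1$. The second inequality in \eqref{sub} is then an equality. From $pm_a<1$ and \eqref{basic},
$$d<\frac1\kappa\log\frac1{1-\alpha}\le\frac4\alpha\cdot2\alpha\log2<7-\log4 .$$
So Lemma~\ref{jensen} applies, and in particular $m_b>0$. The first inequality in \eqref{sub} is now equivalent to $(m_a^{-1}-p)(m_b^{-1}-p_{bb})\le\alpha\beta$, where $m_a^{-1}-p>0$. By Lemma~\ref{jensen}, $m_b^{-1}-p_{bb}\le e^{-\Delta}(e^{(1-\kappa)d}-p)$. It therefore suffices to prove
\begin{equation}\label{key}
(e^{-\kappa d}-p)(e^{(1-\kappa)d}-p)\le\alpha\beta e^\Delta .
\end{equation}
Put $y=e^{\tau d/2}$ and $z=2\sqrt y\,|\sinh(d/4)|$. The left side of \eqref{key} is
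$$y^2-2py\cosh(d/2)+p^2=(y-p)^2-pz^2 .$$
Since $0\le\tau<1$, we have $|y-1|=2\sqrt y\,|\sinh(\tau d/4)|\le\tau z$, and so $|y-p|\le\alpha+\tau z$. Moreover $p-\tau^2=\alpha p_{bb}/\beta>0$. Maximizing over $z$ gives
$$(\alpha+\tau z)^2-pz^2\le\frac{\alpha^2p}{p-\tau^2}=\alpha\beta e^\Delta .$$
This proves \eqref{key}, and hence \eqref{sub}.

Set $h_a=1$ and $h_b=h$. By \eqref{sub}, $h_{Y_n}\exp\{\kappa(w+\zeta_1+\dots+\zeta_n)\}$ is a submartingale under $\P_a$. For $w>0$, stop it when $w+\zeta_1+\dots+\zeta_n$ leaves $(0,\Gamma]$. This happens almost surely, because for some $\epsilon>0$ there are arbitrarily long runs of steps exceeding $\epsilon$. The stopped process is at most $e^{\kappa(\Gamma+7)}$, and it is at most $1$ after a downward exit. If $Q$ is the probability of an upward exit, then $e^{\kappa w}\le Qe^{\kappa(\Gamma+7)}+1-Q$. Thus $Q\ge\psi_0(w)$. Finally, $\psi(w)\ge Q$ since $\xi_k\ge\zeta_k$.
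\end{proof}

\begin{theorem}\label{freq}
In case 1, for all emission distributions,
\begin{equation}\label{explicit}
2F\ge s_a\ge\frac{(\kappa\Gamma-1)e^{\kappa\Gamma}+1}{(e^{\kappa(\Gamma+7)}-1)^2}>0 .
\end{equation}
There is an absolute constant $c>0$ such that, whenever $\Gamma\ge1$,
$$c\,g(\kappa\Gamma)\le F_*(\mathbb P)\le30\,g(\kappa\Gamma).$$
\end{theorem}
\begin{proof}
By Lemmas~\ref{dual} and~\ref{ruin},
$$s_a\ge\E_a\psi_0(U)=\int_0^\Gamma\psi_0'(u)\P_a(U>u)\,du\ge\int_0^\Gamma\psi_0'(u)\psi_0(\Gamma-u)\,du,$$
and the last integral is the fraction in \eqref{explicit}. Put $x=\kappa\Gamma$. By concavity, $1-e^{-x-7\kappa}\le(1+7/\Gamma)(1-e^{-x})$. Hence
\begin{equation}\label{omega}
s_a\ge\frac{e^{-14\kappa}}{(1+7/\Gamma)^2}\,\omega(x)g(x),\qquad
\omega(x)=\frac{x-1+e^{-x}}{(1+x)(1-e^{-x})^2}.
\end{equation}
The function $\omega$ is positive and continuous on $(0,\infty)$, with limits $1/2$ at $0$ and $1$ at $\infty$. So it is bounded away from zero, and the lower bound on $F_*$ follows from \eqref{sandwich}. The upper bound follows from \eqref{sandwich} and Lemma~\ref{upper}.
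\end{proof}

Theorem~\ref{freq} is a quantitative counterpart of Theorem 3.1 in \citep{LK07}. It cannot be obtained by counting the barriers used there, since their probability tends to zero as $P_b$ approaches $P_a$ in the Z-channel with the roles of the states reversed and $\pi_a=\pi_b$. The same model shows that the condition $\Gamma\ge1$ cannot simply be dropped: for $r>1-e^{-\Gamma}$ it has $F=r/2$.

When $\kappa\Gamma$ stays bounded, \eqref{omega} loses the factor $\omega(\kappa\Gamma)$. The next Lemma recovers it. In this regime the walk is close to a straight line interrupted by a few falls, and the task is to bound the rate of the falls.

\begin{lemma}\label{critical}
Along any sequence of models with $\Gamma\to\infty$ and $\kappa\Gamma\to x\in[0,\infty)$, we have $\liminf s_a\ge g(x)$.
\end{lemma}
\begin{proof}
Note that $\rho\to0$, $\rho\Gamma\to4x$ and $\alpha\Gamma\to0$.

\smallskip
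\underline{The steps in state $a$.} Let $\mu=\E_a\zeta\le7$. The function $(u-1+e^{-u})/u^2$ is decreasing and $6/49>1/9$, so $\zeta-1+e^{-\xi}\ge\zeta^2/9$. Also $\E_ae^{-\xi}\le e^{-\Delta}$. Hence $\mu\ge1-e^{-\Delta}+\E_a\zeta^2/9$. As $1-e^{-\Delta}\ge\beta-\alpha$, we obtain
\begin{equation}\label{mu}
\E_a\zeta^2\le9\mu,\qquad\liminf\mu/\beta\ge1,\qquad\limsup\alpha\Gamma/\mu\le4x .
\end{equation}

\underline{The visits to state $b$.} A visit to $b$ has length $N$ with $\P(N=n)=\beta p_{bb}^{n-1}$. Its steps are the first $N$ terms of an i.i.d.\ sequence $(\xi'_i)$, independent of $N$ and distributed as $\xi$ under $\P_b$. Call the visit {\it deep} if $\xi'_1+\dots+\xi'_k<-\sqrt\Gamma$ for some $k\le N$, and let $\theta$ be the probability of this. We claim that
\begin{equation}\label{rate}
\limsup\alpha\theta\Gamma/\mu\le x .
\end{equation}
Passing to a subsequence, assume that $\mu/\beta\to\ell\in[1,\infty]$. Since $\alpha\theta\Gamma/\mu=\rho\Gamma\cdot\theta\beta/\mu$, the claim is clear if $x=0$ or $\ell=\infty$. Otherwise $\beta=\alpha\Gamma/(\rho\Gamma)\to0$. Then $\mu\to0$, $\Delta/\beta\to1$, and $\beta N$ converges in law to a standard exponential variable.

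The process $L_k=\exp\sum_{i\le k}(\xi'_i-\Delta)$ is a nonnegative supermartingale with $L_0=1$. During a deep visit it falls below $e^{-\sqrt\Gamma}$. Optional stopping, for each value of $N$, gives $\E L_N\le1$ and $\E[L_N;\text{deep}]\le e^{-\sqrt\Gamma}$. Fix $0<\gamma\le1/7$. By H\"older's inequality,
\begin{equation}\label{holder}
\E L_N^\gamma\le e^{-\gamma\sqrt\Gamma}+(1-\theta)^{1-\gamma}.
\end{equation}
On the other hand, $m_a(\gamma)\le1+\gamma\mu+\frac12\gamma^2e^{7\gamma}\E_a\zeta^2$, so $d(\gamma)\le(1+13\gamma)\mu$ by \eqref{mu}. Thus Lemma~\ref{jensen} eventually applies, and
$$\E L_N^\gamma\ge\E\big(e^{-\gamma\Delta}m_b(\gamma)\big)^N\ge\E\exp\big\{-(1-\gamma)\big((1+13\gamma)\mu-\Delta\big)N\big\}.$$
The right side tends to $1/\big(1+(1-\gamma)((1+13\gamma)\ell-1)\big)$. Compare this with \eqref{holder} and let $\gamma\to0$. We get $\limsup\theta\le1-1/\ell$. Therefore
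$$\limsup\alpha\theta\Gamma/\mu\le4x\,\ell^{-1}(1-\ell^{-1})\le x,$$
which is \eqref{rate}.

\smallskip
\underline{The walk.} Fix $\epsilon\in(0,1/2)$. The following estimates are uniform in $w\in[\epsilon\Gamma,\Gamma]$. Under $\P_a$, the times $1,2,\dots$ split into i.i.d.\ cycles. A cycle consists of a visit to $b$, which is present with probability $\alpha$, followed by one step in state $a$. Let $H=\Gamma^{2/3}$ and $n=\lceil(\Gamma-w+3H)/\mu\rceil$, so that $n\mu=\Gamma-w+o(\Gamma)$. Consider three events concerning the first $n$ cycles.
\begin{enumerate}[(i)]
\item There is no deep visit. By \eqref{rate}, this has probability $(1-\alpha\theta)^n\ge e^{-x(1-w/\Gamma)}-o(1)$.
\item There are at most $\Gamma^{1/6}$ visits to $b$. By \eqref{mu}, their expected number $n\alpha$ is bounded, so this has probability $1-o(1)$.
\item For every $k\le n$, the sum of $\zeta_t$ over the first $k$ steps in state $a$ is at least $k\mu-H$. By Kolmogorov's inequality and \eqref{mu}, this fails with probability at most $9n\mu/H^2=o(1)$.
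\end{enumerate}
If all three occur, the visits to $b$ lower the walk by at most $H$ in total. The walk from $w$ then stays at or above $w-2H>0$ and reaches at least $w+n\mu-2H>\Gamma$. Hence
$$\psi(w)\ge e^{-x(1-w/\Gamma)}-o(1),\qquad\epsilon\Gamma\le w\le\Gamma .$$
By Lemma~\ref{dual}, $\P_a(U>u\Gamma)\ge e^{-xu}-o(1)$ uniformly in $0\le u\le1-\epsilon$, and
\begin{align*}
s_a&\ge\E_a\big[e^{-x(1-U/\Gamma)};\,U>\epsilon\Gamma\big]-o(1)\\
&=e^{-x(1-\epsilon)}\P_a(U>\epsilon\Gamma)+\int_\epsilon^1xe^{-x(1-u)}\P_a(U>u\Gamma)\,du-o(1)\\
&\ge e^{-x}+(1-2\epsilon)xe^{-x}-o(1).
\end{align*}
Let $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{acc}
As $\Gamma\to\infty$, uniformly in $\pi_b\in(0,1/2]$,
$$C_*(\mathbb P)=\pi_b+(1+o(1))\,g(\pi_b\Gamma/4)+o(1/\Gamma).$$
\end{theorem}
\begin{proof}
Let $s_*$ be the infimum of $s_a$ over the emission distributions. By \eqref{sandwich},
$$(1-2\pi_b)s_*\le C_*(\mathbb P)-\pi_b\le s_* .$$
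Suppose that $\pi_b>\Gamma^{-2/3}$. Since $\kappa\ge\pi_b/4$, Lemma~\ref{upper} gives $s_*\le30g(\pi_b\Gamma/4)=o(1/\Gamma)$, and the claim holds.

Suppose now that $\pi_b\le\Gamma^{-2/3}$. Then $\kappa=\pi_b/4+O(\pi_b^2)$ gives $\kappa\Gamma=\pi_b\Gamma/4+o(1)$, so it suffices to show that $s_*/g(\kappa\Gamma)\to1$. The upper limit is at most one by Lemma~\ref{upper}. For the lower limit, take any sequence of such models and pass to a subsequence along which $\kappa\Gamma\to x\in[0,\infty]$. Then $\liminf s_a/g(\kappa\Gamma)\ge1$, by Lemma~\ref{critical} if $x<\infty$ and by \eqref{omega} if $x=\infty$.
\end{proof}

\begin{corollary}\label{min}
As $\Gamma\to\infty$,
$$C_{\min}(\Gamma)=\frac4\Gamma\big(\log\Gamma+\log\log\Gamma+1-\log4+o(1)\big).$$
\end{corollary}
\begin{proof}
Every pair $\Gamma>0$, $\pi_b\in(0,1/2]$ occurs: take $(\alpha,\beta)=(u\pi_b,u\pi_a)$ with a suitable $u\in(0,1)$. Put $x=\pi_b\Gamma/4$. For fixed $k>0$ and large $\Gamma$, the function $4x/\Gamma+kg(x)$ is minimized on $(0,\Gamma/8]$ at the larger root $x_0$ of $kxe^{-x}=4/\Gamma$. This root is
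$$x_0=\log\Gamma+\log\log\Gamma+\log(k/4)+o(1),$$
and the minimum is $4(x_0+1+1/x_0)/\Gamma$. Apply Theorem~\ref{acc} and let $k\to1$ from both sides.
\end{proof}

The bound \eqref{KL} holds for every observation sequence, but it is at most $e^{-2\Gamma}$. For the long-run accuracy, Corollary~\ref{min} replaces it by the sharp order $\Gamma^{-1}\log\Gamma$. In the extremal models $\pi_a\to1$. So the constant path $a$ is almost always right there, while the most probable path is almost always wrong.

The effect requires asymmetric emissions. The next Proposition shows that it is absent from the binary symmetric model and from the additive Gaussian noise model, on which much of the earlier work concentrated.

\begin{proposition}\label{sym}
In case 1, suppose that $\log(f_a/f_b)$ has the same law under $P_a$ as $\log(f_b/f_a)$ has under $P_b$. Then $C\ge1/2$.
\end{proposition}
\begin{proof}
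If $\pi_a=\pi_b$, use \eqref{sandwich}. Otherwise $\Delta>0$. Let $(Y',\xi')$ have law $\P_b$. The chain $-Y'$ starts from $a$ and has $\alpha$ and $\beta$ interchanged. Given $Y'$, the variable $2\Delta-\xi'_k$ has the law of $\xi$ in state $-Y'_k$. Since $\alpha\le\beta<1-\alpha$, there is a coupling with $(Y,\xi)$ of law $\P_a$ such that $Y_k\ge-Y'_k$ and $\xi_k\ge2\Delta-\xi'_k$ for all $k$.

As $\phi$ is odd and nondecreasing, \eqref{rec} gives $A_k\ge2\Delta-A'_k$. It then gives $V_k\ge-V'_k$, whichever state wins the ties. Hence $s_a\ge s_b$, and $s_a\ge1/2$ by Lemma~\ref{mono}. Now use \eqref{sandwich}.
\end{proof}

\subsection{Cases 2 and 3}
Here $\sigma=-1$, and it is natural to look at two consecutive states at once.

\begin{lemma}\label{pairs}
Let $\Gamma\le0$ and $l\in S$. Then
$$\P(V_0=V_1=l,\ Y_0=Y_1=l)\ge\P(V_0=V_1=l,\ Y_0=Y_1=-l).$$
\end{lemma}
\begin{proof}
Let $B_0=\{\sgn(A_0+l\Gamma/2)=l\}$. On $B_0$ we have $lA_0\ge|\Gamma|/2$, so $A_1=\xi_1+l\Gamma/2$. Let $B_1$ be the event that \eqref{rec}, started at time $1$ from $\xi_1+l\Gamma/2$, yields state $l$ at time $1$. Then
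$$\{V_0=V_1=l\}=B_0\cap B_1 ,$$
where $B_0$ depends on $(\xi_k)_{k\le0}$ and $B_1$ on $(\xi_k)_{k\ge1}$. Therefore, for $m\in S$,
\begin{equation}\label{product}
\P(V_0=V_1=l,\ Y_0=Y_1=m)=\pi_mp_{mm}\,\P(B_0\mid Y_0=m)\,\P(B_1\mid Y_1=m).
\end{equation}
As in Lemma~\ref{mono}, $l\,1_{B_i}$ is $i$-increasing for $i=0,1$. If $l=a$, each of the factors in \eqref{product} is therefore at least as large for $m=a$ as for $m=b$, and we are done.

Let $l=b$. Since $|\phi|\le|\Gamma|/2$, the event $B_0$ implies $\xi_0\le0$. The event $B_1$ implies $\xi_1+|\Gamma|/2\le|\Gamma|/2$, that is, $\xi_1\le0$. So on $B_i$ we have $f_a(X_i)\le(p_{bb}/p_{aa})f_b(X_i)$. Given $Y_i$, the observation $X_i$ is independent of the others. For each fixed value of $X_i$, Lemma~\ref{mono} shows that $B_i$ is at least as likely given $Y_i=b$ as given $Y_i=a$. Integrating over $X_i$, we get
$$\P(B_i\mid Y_i=a)\le\frac{p_{bb}}{p_{aa}}\,\P(B_i\mid Y_i=b),\qquad i=0,1 .$$
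Thus the value of \eqref{product} at $m=a$ is at most its value at $m=b$ multiplied by
$$\frac{\pi_ap_{bb}}{\pi_bp_{aa}}=\frac{\beta(1-\beta)}{\alpha(1-\alpha)}.$$
This factor is at most one, since $\beta(1-\beta)-\alpha(1-\alpha)=(\beta-\alpha)(1-\alpha-\beta)\le0$.
\end{proof}

\begin{theorem}\label{half}
In cases 2 and 3, $C\ge1/2$ for all emission distributions. Moreover, $C_{\min}(\Gamma)=1/2$ for every $\Gamma\le0$.
\end{theorem}
\begin{proof}
By stationarity,
$$4(2C-1)=2\E(V_0Y_0+V_1Y_1)=\E(V_0+V_1)(Y_0+Y_1)+\E(V_0-V_1)(Y_0-Y_1).$$
The first term on the right is nonnegative by Lemma~\ref{pairs}. For the second, note that $V_0-V_1$ is $0$-increasing. Given $(Y_0,Y_1)$, the sequences $(\xi_k)_{k\le0}$ and $(\xi_k)_{k\ge1}$ are independent, and their laws depend only on $Y_0$ and $Y_1$, respectively. Applying the coupling of Lemma~\ref{mono} to each of them gives
$$\E(V_0-V_1\mid Y_0=a,Y_1=b)\ge\E(V_0-V_1\mid Y_0=b,Y_1=a).$$
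The two conditioning events have the same probability. So the second term is nonnegative too, and $C\ge1/2$.

For the last claim, take the matrix with $\alpha=\beta$ and the given $\Gamma$. The chains started from $a$ and from $b$ can be coupled so that the number of times at which they differ has a finite mean $M$. The laws of $X$ under $\P_a$ and $\P_b$ then differ by at most $M\|P_a-P_b\|$ in total variation. Hence $2C-1=\P_a(V_0=a)-\P_b(V_0=a)\le M\|P_a-P_b\|$, which can be made arbitrarily small.
\end{proof}

In case 3 the inequality $C\ge1/2$ is well known, since the alignment is then the pointwise Bayes classifier. The content of Theorem~\ref{half} lies in case 2, where it holds however strong the dependence is. \citet{LK07} stressed that case 2 needs different arguments from case 1. For the accuracy, the conclusions differ as well.

\section{Conclusion}
Theorems~\ref{freq}, \ref{acc} and~\ref{half} and Corollary~\ref{min} together give the following answer to our question.

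\begin{theorem}\label{main}
Consider two state HMMs with $\pi_a\ge\pi_b$ and $\Gamma=\log\frac{p_{aa}p_{bb}}{p_{ab}p_{ba}}$.
\begin{enumerate}[a)]
\item If $\Gamma\le0$, the infinite Viterbi alignment has accuracy at least $1/2$. For each such $\Gamma$, this constant is the best possible.
\item If $\Gamma\ge1$, the infimum over the emission distributions of the frequency of $a$ in the alignment lies between two absolute positive multiples of
$$(1+\kappa\Gamma)e^{-\kappa\Gamma},\qquad\kappa=\tfrac12\big(1-\sqrt{1-\pi_b/\pi_a}\big).$$
\item As $\Gamma\to\infty$, the infimum over the emission distributions of the accuracy is
$$\pi_b+(1+o(1))\Big(1+\frac{\pi_b\Gamma}4\Big)e^{-\pi_b\Gamma/4}+o(1/\Gamma),$$
uniformly in $\pi$. Its infimum over $\pi$ is $4(\log\Gamma+\log\log\Gamma+1-\log4+o(1))/\Gamma$.
\end{enumerate}
In b) and c), the upper bounds are achieved by Z-channels.
\end{theorem}

Two questions remain open. One is the exact asymptotic constant in b) for fixed $\pi$. The other is for which positive $\Gamma$ the bound $1/2$ of a) survives; the example after Lemma~\ref{upper} shows that it fails at $\Gamma\approx25.15$.

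\end{document}
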